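# Defending Elections Against Manipulation of Issue Significance

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who changes the perceived importance of issues can redirect votes to a favored candidate. We ask how many other candidates must stand so that every challenger, under every weighting of $\ell$ issues, gets less than a fixed share of the vote, with ties going against the challenger. When the weights are fixed, five candidates are known to prevent a majority. We show that when the weights can be manipulated, the worst-case number is $\exp(\tilde\Theta(\ell^{1/3}))$ for weighted Euclidean preferences and freely placed candidates. It is $\exp(\tilde\Theta(\ell^{1/2}))$ when candidates take binary positions and voters have real-valued ones. The upper bounds do not depend on the number of voters. For the other $p$-norms, and for binary voters, we prove stretched-exponential upper and lower bounds whose exponents do not match.

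## 1 INTRODUCTION

An election can be swayed without changing anyone's opinion, by changing which questions the voters have in mind. Estornell et al. (2020) formalized this threat in the spatial model of voting. Their attacker modifies the weights with which issues enter the distance between a voter and a candidate, and they study the complexity of finding the best modification for a given ballot.

A natural protection is a more varied ballot: whichever issues are made salient, voters should find an established candidate who serves them as well as the attacker's does. Without manipulation this protection is cheap, since five well-placed candidates deny every challenger a majority (Nguyen et al., 2025). Those five, however, depend on the weights. We therefore ask: *how many candidates are needed if the same slate must work for all weights?*

The table gives our bounds on the logarithm of the worst-case slate size. The challenger is to be kept below a fixed share $\varepsilon\in(0,1)$, and distances are weighted $p$-norms with $p$ fixed.

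| Candidates | Voters | Norm | Lower bound | Upper bound |
|---|---|---|---|---|
| real | real | $p=2$ | $\Omega(\ell^{1/3})$ | $O(\ell^{1/3}\log^4\ell)$ |
| binary | real | $p\ge1$ | $\Omega(\sqrt\ell)$ | $O(\sqrt{\ell\log\ell})$ |
| real | real | $p>1$ | $\Omega(\ell^{(p-1)/(2p-1)})$ | $O(\sqrt\ell\log\ell)$ |
| real | real | $p=1$ | $\Omega(\ell^{1/4})$ | $O(\sqrt\ell\log\ell)$ |
| binary | binary | $p\ge1$ | $\Omega(\ell^{1/4})$ | $O(\sqrt{\ell\log\ell})$ |

The first row is our main result. The first two rows determine the exponent of $\ell$, and the others leave a gap. The lower bounds are severe in terms of the number $n$ of voters as well. There are Euclidean electorates with $O(\log^3 n)$ issues in which $\Omega(n/\log^6 n)$ candidates are needed to hold the challenger below 99%. In contrast, $n$ candidates always suffice.

**Related Work** Control through issue selection was introduced by Lu et al. (2019) and extended to issue weights by Estornell et al. (2020). Both take the ballot as given. Baharav et al. (2025) study Condorcet winners and the paradox of Anscombe (1976) for binary issues with given weights.

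For fixed preferences, our slates are the undominated sets that generalize the Condorcet winning sets of Elkind et al. (2015). Size $O(1/\varepsilon)$ suffices (Jiang et al., 2020; Charikar et al., 2024; Nguyen et al., 2025). The geometric version is the one-round discrete Voronoi game, which has been studied for a fixed metric (Banik et al., 2015; de Berg and van Wordragen, 2026; de Azevedo and Hennebelle, 2026).

The closest earlier tool that survives reweighting is the weak $\varepsilon$-net for convex sets. Banik et al. observed that such a net limits a Euclidean challenger, whose supporters lie in a convex cell, and this argument applies to all weights at once. The classical bounds for these nets are at least exponential in $\ell$ (Alon et al., 1992). Moreover, weak $1/50$-nets can require $\exp(\Omega(\sqrt\ell))$ points (Matoušek, 2002). Our Euclidean upper bound is thus smaller than any general bound on weak nets can be.

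## 2 MODEL

An electorate $V$ is a multiset of $n$ points in $\mathbb R^\ell$, where $\ell\ge2$. Candidates choose *platforms* from a product set $X=X_1\times\dots\times X_\ell\subseteq\mathbb R^\ell$. Following Estornell et al., a weight vector $w\ge0$ with $\|w\|_1=1$ induces the distance
$$d_w(c,v)=\Big(\sum_k w_k|c_k-v_k|^p\Big)^{1/p},\qquad 1\le p<\infty,$$
and each voter votes for the nearest candidate.

A *slate* is a finite set $\mathcal C\subseteq X$. After seeing the slate, the attacker picks an *attack* $(w,y)$, consisting of weights and a challenger $y\in X$. The attack *captures* $v$ if $d_w(y,v)<d_w(c,v)$ for all $c\in\mathcal C$.

**Definition 1.** A slate is *$\varepsilon$-secure* if every attack captures fewer than $\varepsilon n$ voters.

Security bounds the *Max Support* objective of Estornell et al. for every position of the attacker's candidate. We depart from their model by giving ties to the slate, as is usual in Voronoi games. Otherwise, with binary platforms, putting all the weight on one issue would always yield half the vote. Our lower bounds hold under either convention. Our upper bounds allow arbitrary weights, so they also apply to attackers with budget or interval constraints.

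We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987): given a distribution on a finite set and a set family of VC dimension $h$, some $O((h/\gamma)\log(2h/\gamma))$ points meet every member of probability at least $\gamma$. In $\mathbb R^j$, axis-parallel boxes have VC dimension $2j$ and halfspaces have VC dimension $j+1$.

## 3 LOWER BOUNDS

We build electorates from independent blocks of issues. In each block, one position suits the typical voter and another suits the electorate on average. The attacker makes a few blocks salient, takes the first position there, and takes the second everywhere else. To compete, the slate must in effect guess the salient blocks.

**Definition 2.** A *block* consists of $r$ issues with platform set $Y$, positions $x^0,x^1\in Y$, weights $a_0\ge a_1>0$, and a random voter $v$. The voter takes at most two values on each issue, and is labeled *rare* with probability $\delta$ and *common* otherwise. With $f(x,v)=\|x-v\|_p^p$, put
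$$F_0(x)=\mathbb E\big[e^{-a_0(f(x,v)-f(x^0,v))}\mid\text{common}\big],\qquad F_1(x)=\mathbb E\big[e^{-a_1(f(x,v)-f(x^1,v))}\big].$$
The block has *gap* $\sigma\in(0,1/2]$ if $F_0,F_1\le1$ on $Y$ and each $x\in Y$ satisfies $F_0(x)\le1/2$ or $F_1(x)\le1-\sigma$.

**Lemma 1.** Take $B=\lfloor(1-\varepsilon)/(4\delta\sigma)\rfloor\ge1$ copies of a block with gap $\sigma$, padded to $\ell\ge3$ issues. There is an electorate of $n=\lfloor e^{\sigma B/4}\rfloor$ voters with the following property. Against any slate of at most $(1-\varepsilon)n/(4\ell^2)$ platforms, some attack with all weights at most $a_0/(a_1rB)$ captures at least $\varepsilon n$ voters.

*Proof.* Let $\mu$ be the law of a voter whose labeled blocks are independent and whose padding coordinates are $0$. For $S\subseteq[B]$, the attack $S$ uses position $x^0$ and weight $a_0$ on the blocks in $S$, and $x^1$ and $a_1$ on the other blocks. Padding issues get weight zero, and the weights are then normalized.

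For a platform $c$ with blocks $c^1,\dots,c^B$, let $E_{S,c}$ be the event that the voter has no rare block in $S$ and weakly prefers $c$ to the challenger. The exponential Markov inequality gives
$$\mu(E_{S,c})\le\prod_{i\in S}F_0(c^i)\prod_{i\notin S}F_1(c^i).$$
Let $S$ contain each block independently with probability $\sigma$. The gap condition implies $\sigma F_0+(1-\sigma)F_1\le1-\sigma/2$, so $\mathbb E_S\,\mu(E_{S,c})\le e^{-\sigma B/2}\le n^{-2}$. Hence, for every $c$,
$$\Pr_S[\mu(E_{S,c})>1/n]\le1/n.\tag{1}$$

Draw $n$ voters independently from $\mu$. Each coordinate takes at most two values, so a preference between two platforms is a linear threshold function of $\ell$ bits. There are at most $2^{\ell^2}$ such functions, and thus at most $2^{\ell^2+\ell}$ distinct events $E_{S,c}$. An event of probability at most $1/n$ contains $2\ell^2$ or more sampled voters with probability at most $1/(2\ell^2)!\le2^{1-2\ell^2}$. The probability that this happens for any such event is at most $1/4$. Also, with probability at least $1/2$ the voters have at most $2\delta Bn$ rare blocks in total. Fix a sample that is good in both respects.

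Now fix a slate $\mathcal C$. A voter who is not captured has a rare block in $S$ or lies in some $E_{S,c}$ with $c\in\mathcal C$. By (1), the expected number of such voters is at most
$$2\delta\sigma Bn+2\ell^2|\mathcal C|\le(1-\varepsilon)n.$$
Some $S$ therefore captures at least $\varepsilon n$ voters. ∎

**Theorem 1.** Fix $\varepsilon\in(0,1)$ and $p$, and let

- **(a)** $\alpha=(p-1)/(2p-1)$, if $X=\mathbb R^\ell$ and $p>1$;
- **(b)** $\alpha=1/2$, if $X=\{0,1\}^\ell$ and voters lie in $[0,1]^\ell$;
- **(c)** $\alpha=1/4$, if voters lie in $\{0,1\}^\ell$ and either $X=\{0,1\}^\ell$, or $X=\mathbb R^\ell$ and $p=1$.

For all large $\ell$ there is an electorate of $n=\exp(\Theta(\ell^\alpha))$ voters in which every $\varepsilon$-secure slate has $\Omega(n/\ell^2)$ members. This holds even if the attacker must keep all weights $O(\ell^{-\alpha})$.

*Proof.* In each case we give, for all small $\delta$, a block with $r/(\delta\sigma)=\Theta(\delta^{-1/\alpha})$ and $a_0/a_1=O(1/\sigma)$. The theorem then follows from Lemma 1, with $\delta$ a sufficiently large constant multiple of $\ell^{-\alpha}$.

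(a) Take one issue, with common voters at $0$ and rare voters at $1$. The minimizer $\xi$ of $\mathbb E|x-v|^p$ satisfies $(1-\delta)\xi^{p-1}=\delta(1-\xi)^{p-1}$, so $\xi^{p-1}\sim\delta$. Set
$$x^0=0,\quad x^1=\xi,\quad a_0=(2/\xi)^p,\quad a_1=(p-1)/p.$$
Then $F_0(x)=e^{-a_0|x|^p}\le1$, and $F_0(x)\le1/e$ for $x\ge\xi/2$.

For $F_1$ we use a standard exp-concavity argument (see van Erven et al., 2015). The second derivative of $e^{-a_1u^p}$ has the sign of $a_1pu^p-(p-1)$, so $F_1$ is concave on $[0,1]$. We have $F_1(\xi)=1$ and $F_1'(\xi)=0$, and moving $x$ to the nearest point of $[0,1]$ cannot decrease $F_1$. Thus $F_1\le1$ everywhere, and for $x\le\xi/2$,
$$\begin{aligned}F_1(x)\le F_1(\xi/2)&=(1-\delta)e^{a_1(1-2^{-p})\xi^p}+\delta e^{-a_1((1-\xi/2)^p-(1-\xi)^p)}\\&=1-a_1\delta\xi\,\big(p/2+2^{-p}-1+o(1)\big).\end{aligned}$$
Since $p/2+2^{-p}>1$ for $p>1$, the block has gap $\sigma=\Theta(\delta^{p/(p-1)})$.

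(b) Take one issue, with rare voters at $1$ and common voters at the point $u\in(0,1/2)$ where $(1-u)^p-u^p=\delta/4$. Set $x^0=0$, $x^1=1$, $a_0=4/\delta$ and $a_1=1$. Then $F_0(0)=F_1(1)=1$ and $F_0(1)=1/e$. Also,
$$F_1(0)=(1-\delta)e^{\delta/4}+\delta/e\le(1-\delta)(1+\delta/3)+\delta/e\le1-\delta/4.$$
The block has gap $\delta/4$.

(c) Let $\beta=\delta/16$ and $r=\lceil4/\beta^2\rceil$. Rare voters are at $\mathbf 1$. A common voter's coordinates are independent bits, each equal to $1$ with probability $(1-\beta)/2$. Set $x^0=\mathbf 0$, $x^1=\mathbf 1$, $a_0=\beta$ and $a_1=1/r$.

It suffices to consider $x\in Y\cap[0,1]^r$, where $f(x,v)=\sum_k(v_k+x_k\chi_k)$ with $\chi_k=1-2v_k$. For common voters, Hoeffding's lemma gives $\mathbb Ee^{t\chi_k}\le e^{t\beta+t^2/2}$. Writing $u=1-\sum_kx_k/r$, we get
$$F_0(x)\le e^{-\beta^2r(1-u)/2}\le e^{-2(1-u)},\qquad F_1(x)\le(1-\delta)e^{2\beta u}+\delta e^{-u}\le1-\delta u/4.$$
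Splitting at $u=1/2$ shows that the block has gap $\delta/8$. ∎

For $p>1$ these attacks satisfy $\|w\|_p\le\|w\|_\infty^{1-1/p}=o(1)$. Starting from uniform weights, they are therefore feasible under any fixed positive normed budget of Estornell et al., once $\ell$ is large.

## 4 EUCLIDEAN PREFERENCES

We now show that the exponent $1/3$ in Theorem 1(a) is correct for $p=2$. The slate has to be built without knowing either the scales of the issues or the set of voters to be captured. We begin with one lemma for each difficulty.

### 4.1 SCALES AND REFERENCE DISTRIBUTIONS

Capture is defined by finitely many strict inequalities, so we may assume that all weights are positive. To *rescale* an attack is to multiply each axis $k$ by $w_k^{1/p}/\rho$, for some $\rho>0$. Preferences are then given by the ordinary $p$-norm.

**Lemma 2.** Let $X=\mathbb R^\ell$, fix $p\ge1$, and let $M$ be a positive integer. Put $J=\lceil\log_2(p2^p\ell)\rceil$ and $\varepsilon'=\varepsilon/(4J)$. There are a slate $\mathcal C_0$ of size $(\ell/\varepsilon)^{O(1)}$ and a grid $Q=\prod_kQ_k$ with $|Q_k|\le2M\ell/\varepsilon'$ such that the following holds.

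Suppose an attack $(w,y)$ with $w>0$ captures at least $\varepsilon n$ voters against a slate containing $\mathcal C_0$. Then, after a suitable rescaling, there is a set $A'$ of at least $\varepsilon'n$ captured voters such that

1. $1/2<\|v-y\|_\infty\le1$ for all $v\in A'$;
2. $A'$ lies in an axis-parallel box, each point of which is within $1/M$ of $Q$ in the maximum norm.

*Proof.* Sort the voters' $k$th coordinates and let $P_k$ contain every $\lceil\varepsilon'n/(2\ell)\rceil$th one. Then $P_k$ meets every interval containing at least $\varepsilon'n/(2\ell)$ of these coordinates. Obtain $Q_k$ by dividing each gap of $P_k$ into $M$ equal parts. By the $\varepsilon$-net theorem, some set $N$ of $(\ell/\varepsilon)^{O(1)}$ points meets every box containing at least $\varepsilon n/4$ voters. Let $\mathcal C_0$ consist of the points of $N$ with any one coordinate $k$ replaced by any element of $P_k$.

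Multiply axis $k$ by $w_k^{1/p}$. Let $\rho_1$ and $\rho_3$ be lower and upper quartiles of $\|v-y\|_\infty$ over the captured voters. Some $u\in N$ has $\|u-y\|_\infty\le\rho_1$. Among the captured voters at distance at least $\rho_3$, at least $\varepsilon n/(8\ell)$ attain their distance in the same coordinate $k$ and direction, say the positive one. Thus there are $x\in P_k$ and a captured $v$ with
$$\rho_3\le x-y_k\le v_k-y_k=\|v-y\|_\infty=:R.$$
Let $c\in\mathcal C_0$ be $u$ with its $k$th coordinate replaced by $x$. Since $v$ is captured,
$$0<\|v-c\|_p^p-\|v-y\|_p^p\le-\rho_3R^{p-1}+\ell p(2R)^{p-1}\rho_1.$$
So $\rho_3<p2^{p-1}\ell\rho_1$, and $J$ intervals of the form $(\rho/2,\rho]$ cover $[\rho_1,\rho_3]$. One of them contains the distances of at least $2\varepsilon'n$ captured voters. Divide all coordinates by this $\rho$.

Let the $k$th side of the box be the interval spanned by $P_k\cap[y_k-1,y_k+1]$. The rest of $[y_k-1,y_k+1]$ consists of at most two intervals that miss $P_k$. Restricting to the box therefore discards at most $\varepsilon'n$ of these voters. Inside the box the grid spacing is at most $2/M$. ∎

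The next lemma finds a distribution that resembles an unknown set of voters. It is a density-increment form of the regularity and boosting argument of Trevisan et al. (2009). The tests are allowed to depend on the distribution being tested.

**Lemma 3.** Assign to each distribution $\nu$ on $V$ at most $L$ real functions on $V$, called its *tests*. For $\gamma\in(0,1]$ and $\Gamma\ge1$, there is a family of at most $(2L+1)^{\lceil4\gamma^{-2}\ln\Gamma\rceil}$ distributions with the following property. For each $A\subseteq V$ with $|A|\ge n/\Gamma$, some member $\nu$ has $\nu(A)\ge1/\Gamma$, and $\pi=\nu(\cdot\mid A)$ satisfies
$$|\mathbb E_\pi f-\mathbb E_\nu f|\le\gamma\sqrt{\operatorname{Var}_\nu f}\quad\text{for every test $f$ of $\nu$}.\tag{2}$$

*Proof.* Start with the uniform distribution. If a test fails, center it, scale it and choose its sign so that $\mathbb E_\nu f=0$, $\mathbb E_\nu f^2=1$ and $\mathbb E_\pi f>\gamma$. Replace $\nu$ by the distribution
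$$\nu'=\nu\cdot\frac{(1+\gamma f/2)^2}{1+\gamma^2/4}.$$
Then $\nu'(A)/\nu(A)\ge(1+\gamma^2)/(1+\gamma^2/4)\ge1+\gamma^2/2$. The process stops within $4\gamma^{-2}\ln\Gamma$ steps. Each step is specified by the index of a test and a sign, which gives the count. ∎

### 4.2 A MATCHING UPPER BOUND

Each platform in our slate starts at a clipped mean of a reference distribution and moves along a few principal components. It then changes about $\ell^{1/3}$ coordinates. The first move offsets what the challenger gains along directions of large variance, and the second offsets the rest.

**Theorem 2.** Let $X=\mathbb R^\ell$, $p=2$ and $\varepsilon\in(0,1)$. Every electorate has an $\varepsilon$-secure slate of size
$$\exp\big(O(\varepsilon^{-1}\ell^{1/3}\log^4(\ell/\varepsilon))\big).$$

*Proof.* Apply Lemma 2 with $M=200\ell^2$. Let $b=\lceil\ell^{1/3}\rceil$ and $\Gamma=\lceil\log_2(4b)\rceil/\varepsilon'=O(\varepsilon^{-1}\log^2\ell)$. For a small absolute constant $\kappa\le1/8$, chosen in Step 5, set
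$$\delta=\frac\kappa b,\qquad\eta=\frac{\kappa}{\Gamma b},\qquad\gamma^2=\kappa\eta,\qquad\Lambda=\frac{\kappa b}{\Gamma},\qquad T=\Big\lceil\frac{\Gamma b}{\kappa}\Big\rceil.$$
Note that $\gamma^2\le\kappa\delta$. The implied constants in Steps 2–5 are absolute and do not depend on $\kappa$. Unmarked norms are Euclidean.

**Step 1: The slate.** Given a distribution $\nu$ on $V$, choose quantiles $t_k^-\le t_k^+$ with
$$\nu(v_k<t_k^-)\le\delta\le\nu(v_k\le t_k^-),\qquad\nu(v_k>t_k^+)\le\delta\le\nu(v_k\ge t_k^+).\tag{3}$$
Let $v^\circ$ be $v$ with each coordinate clipped to $[t_k^-,t_k^+]$. Put
$$m=\mathbb E_\nu v^\circ,\qquad r_k=t_k^+-t_k^-,\qquad x_k(v)=(v_k^\circ-m_k)/r_k,$$
with $x_k=0$ if $r_k=0$. Then $|x_k|\le1$ and $\mathbb E_\nu x=0$.

Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $\mathbb E_\nu xx^\top$ that exceed $\Lambda$, with orthonormal eigenvectors $g_1,\dots,g_D$. The trace is at most $\ell$, so $D\le\ell/\Lambda\le Tb$. Write $x=\hat x+e$, where $\hat x$ is the orthogonal projection onto the span of the $g_i$. Define
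$$z_i(v)=\frac{\langle g_i,x(v)\rangle}{\sqrt{\lambda_i}},\qquad u_i=\sqrt{\lambda_i}\,(r_kg_{i,k})_k,\qquad\varphi(v)=\sum_iz_i(v)u_i=(r_k\hat x_k(v))_k.$$
Under $\nu$, the $z_i$ are orthonormal and $\mathbb E_\nu\hat xe^\top=0$. In particular, $\mathbb E_\nu x_k\hat x_k=\mathbb E_\nu\hat x_k^2\le1$ and $\mathbb E_\nu e_k^2\le1$. Put
$$G=\sum_i\|u_i\|^2=\mathbb E_\nu\|\varphi\|^2=\sum_kr_k^2\,\mathbb E_\nu\hat x_k^2.$$

The tests of $\nu$ are, for each $k$, the indicators of the four events in (3) and the functions $\hat x_k$, $e_k$ and $x_k\hat x_k$. Apply Lemma 3 with $L=7\ell$.

For each $\nu$ in the resulting family, form all points $m+\sum_i\beta_iu_i$ with at most $T$ nonzero coefficients, each a multiple of $1/M$ of absolute value at most $\ell\sqrt{\ell/\Lambda}$. Then replace any $b$ coordinates by values from the corresponding sets $Q_k$. The slate consists of all these points together with $\mathcal C_0$. The logarithm of its size is
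$$O\big(\gamma^{-2}\log\Gamma\log\ell+(T+b)\log(\ell/\varepsilon)\big)=O\big(\Gamma b\log^2(\ell/\varepsilon)\big),$$
as required.

**Step 2: The captured voters.** Suppose an attack captures at least $\varepsilon n$ voters. Rescale it and take $A'$ as in Lemma 2. The tests and the $z_i$ are unchanged by rescaling, while $m$, $r$ and the $u_i$ scale with the axes. We compute all quantities, including $G$, in the new coordinates.

Let $\|u\|_{(b)}$ be the Euclidean norm of the $b$ entries of $u$ that are largest in absolute value. This is a norm, and $\|u\|_{(b)}\le\|u\|$. On $A'$ we have $1/4<\|v-y\|_{(b)}^2\le b$. Hence there are $s\ge1/4$ and $A\subseteq A'$ with $|A|\ge n/\Gamma$ such that
$$s\le\|v-y\|_{(b)}^2\le2s\quad\text{for all }v\in A.$$
Take $\nu$ and $\pi$ from Lemma 3, so that $\pi\le\Gamma\nu$. Write $\bar v=\mathbb E_\pi v$.

Set $\theta=2s/b$ and $h_k=\mathbb E_\pi\max\{(v_k-y_k)^2-\theta,0\}$. A voter in $A$ has fewer than $b$ coordinates with $(v_k-y_k)^2>\theta$. Therefore $\sum_kh_k\le2s$. For every event $E$ we also have
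$$\mathbb E_\pi[(v_k-y_k)^2\mathbf 1_E]\le\theta\pi(E)+h_k.\tag{4}$$

By (2) and (3), the events $v_k\le t_k^-$ and $v_k\ge t_k^+$ each have $\pi$-probability at least $\delta/2$. In particular $r_k\le2$. Throughout one of these events $|v_k-y_k|\ge r_k/2$, so (4) gives
$$r_k^2\le4\theta+8h_k/\delta.\tag{5}$$
Summing and using $\ell\le b^3$, we obtain $\gamma^2\sum_kr_k^2=O(sb)$.

Next consider the clipped part $\psi=v-v^\circ$. By (2) and (3), $\pi(\psi_k\ne0)\le4\delta\le1/2$. Let $\Delta_k$ be the distance from $y_k$ to $[t_k^-,t_k^+]$. Applying (4) to the event $\psi_k=0$ gives $\Delta_k^2\le\theta+2h_k$. Since $|\psi_k|\le|v_k-y_k|+\Delta_k$, applying (4) to the event $\psi_k\ne0$ gives
$$\mathbb E_\pi\psi_k^2\le2(4\delta\theta+h_k)+8\delta\Delta_k^2\le16\delta\theta+4h_k.$$
By summation and the Cauchy–Schwarz inequality,
$$\mathbb E_\pi\|\psi\|^2=O(sb),\qquad\|\mathbb E_\pi\psi\|^2\le4\delta\,\mathbb E_\pi\|\psi\|^2=O(\kappa s).\tag{6}$$

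**Step 3: The point $m$ is close to $\bar v$.** We have $v-m=\varphi+(r_ke_k)_k+\psi$. The tests $\hat x_k$ give $\|\mathbb E_\pi\varphi\|^2\le\gamma^2G=\kappa\eta G$.

The tests $e_k$ give $(\mathbb E_\pi e_k)^2\le\gamma^2$. Moreover, every unit vector $a$ satisfies
$$(\mathbb E_\pi\langle a,e\rangle)^2\le\Gamma\,\mathbb E_\nu\langle a,e\rangle^2\le\Gamma\Lambda,$$
so $\|\mathbb E_\pi e\|^2\le\Gamma\Lambda$. Using one of these bounds for each term of (5),
$$\sum_kr_k^2(\mathbb E_\pi e_k)^2\le4\theta\Gamma\Lambda+16s\gamma^2/\delta\le24\kappa s.$$
Together with (6), this proves
$$\|\bar v-m\|^2=O(\kappa)(s+\eta G).\tag{7}$$

**Step 4: A sparse move toward the voter.** Since $|x_k|\le1$, the test $x_k\hat x_k$ gives
$$\mathbb E_\pi x_k\hat x_k\ge\mathbb E_\nu\hat x_k^2-\gamma(\mathbb E_\nu\hat x_k^2)^{1/2}.$$
By Cauchy–Schwarz and the bounds of Step 2,
$$\begin{aligned}\mathbb E_\pi\langle v-m,\varphi\rangle&=\sum_kr_k^2\,\mathbb E_\pi x_k\hat x_k+\mathbb E_\pi\langle\psi,\varphi\rangle\\&\ge G-\Big(G\gamma^2\sum_kr_k^2\Big)^{1/2}-\big(\Gamma G\,\mathbb E_\pi\|\psi\|^2\big)^{1/2}\\&\ge G/2-O(\Gamma sb).\end{aligned}\tag{8}$$

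Draw $v\sim\pi$ and, independently, uniform indices $i_1,\dots,i_T\in[D]$. As in Maurey's sampling method (Pisier, 1981), put
$$d=\frac{\eta D}{T}\sum_{j=1}^Tz_{i_j}(v)u_{i_j},\qquad c=m+d,$$
with $d=0$ if $D=0$. Then $\mathbb E[d\mid v]=\eta\varphi(v)$, and
$$\mathbb E\|d\|^2\le\eta^2\,\mathbb E_\pi\Big[\|\varphi\|^2+\frac DT\sum_iz_i^2\|u_i\|^2\Big]\le\eta^2\Gamma(1+b)G\le2\kappa\eta G.\tag{9}$$
Write $W=\mathbb E_\pi\|v-\bar v\|^2$. By (7)–(9) and $\eta\Gamma b=\kappa$,
$$\begin{aligned}\mathbb E\|c-v\|^2&=W+\|\bar v-m\|^2-2\eta\,\mathbb E_\pi\langle v-m,\varphi\rangle+\mathbb E\|d\|^2\\&\le W-\eta G+O(\kappa)(s+\eta G).\end{aligned}\tag{10}$$
Equations (7) and (9) also give $\mathbb E\|c-\bar v\|^2=O(\kappa)(s+\eta G)$.

**Step 5: Changing $b$ coordinates.** Let $c'$ agree with $v$ on the $b$ coordinates where $|c_k-v_k|$ is largest, and with $c$ elsewhere. Then $\|c'-v\|^2=\|c-v\|^2-\|c-v\|_{(b)}^2$. The triangle inequality gives
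$$s\le\|v-y\|_{(b)}^2\le3\big(\|c-v\|_{(b)}^2+\|c-\bar v\|^2+\|\bar v-y\|^2\big).$$
Combining this with (10) and the identity $\mathbb E_\pi\|y-v\|^2=W+\|\bar v-y\|^2$ yields
$$\mathbb E\|c'-v\|^2\le\mathbb E_\pi\|y-v\|^2-s/3-\eta G+O(\kappa)(s+\eta G).$$
Choose $\kappa$ so that the factor $O(\kappa)$ is at most $1/12$. Then some $v\in A$ and some choice of indices satisfy
$$\|c'-v\|^2\le\|y-v\|^2-s/4\le\|y-v\|^2-1/16.$$

It remains to round $c'$ to the slate. Since $|z_i|\le\sqrt{\ell/\Lambda}$ and $\eta D\le\ell$, the coefficients of $d$ lie in the permitted range. Round them toward zero to multiples of $1/M$, and round the $b$ changed coordinates to the grid, using part 2 of Lemma 2. As $G\le\sum_kr_k^2\le4\ell$, the point moves by at most $(\sqrt{DG}+\sqrt\ell)/M\le3\ell/M$.

Since $\|c'-v\|\le\sqrt\ell$, the squared distance to $v$ grows by at most $6\ell^{3/2}/M+9\ell^2/M^2<1/16$. The resulting slate member is closer to $v$ than $y$ is, contradicting the capture of $v$. ∎

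## 5 OTHER PLATFORM SPACES AND NORMS

We next prove an upper bound that uses only the additivity of losses across issues. For binary platforms it matches the exponent in Theorem 1(b).

### 5.1 FINITE PLATFORM SPACES

Suppose $|X_k|\le q$ for all $k$, where $q\ge2$. A *partial platform* is a platform in which some entries are left blank. Given an attack, a voter *accepts* a partial platform if some completion of it is at least as close to her as the challenger.

The following lemma provides a short list that contains, for every attack, a partial platform acceptable to a whole panel of voters. The bound on the number of blanks is the idea behind the Shapley–Folkman lemma (Starr, 1969).

**Lemma 4.** For any $t$ voters there is a list of at most $(\ell q^2)^t$ partial platforms, each with fewer than $t$ blanks, such that for every attack some member of the list is accepted by all $t$ voters.

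*Proof.* For $x\in X_k$, let $f_k(x)\in\mathbb R^t$ list the losses $|x-v_k|^p$ of the $t$ voters. The argument applies to arbitrary arrays of losses. Assume first that the array is generic, meaning that any $t$ differences $f_k(x)-f_k(x')$, with $x\ne x'$ and taken from distinct issues, are linearly independent.

For nonzero $\lambda\in\mathbb R^t$, let the $k$th entry of $z(\lambda)$ be the minimizer of $\langle\lambda,f_k(x)\rangle$ if it is unique, and blank otherwise. Genericity allows fewer than $t$ blanks. The partial platform $z(\lambda)$ is determined by the signs of $h\le\ell q(q-1)/2$ linear forms on $\mathbb R^t$. These have at most $\sum_{i\le t}2^i\binom hi\le(2h+1)^t\le(\ell q^2)^t$ sign patterns. Let the list consist of all the $z(\lambda)$.

Given $(w,y)$, the point $\sum_kw_kf_k(y_k)$ lies in the polytope
$$P=\sum_kw_k\operatorname{conv}f_k(X_k).$$
Move from it in direction $-\mathbf 1$ as far as possible within $P$, reaching $\sum_kw_k\phi_k$ with $\phi_k\in\operatorname{conv}f_k(X_k)$. This point is not interior to $P$, so it minimizes some nonzero linear form $\lambda$ over $P$.

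If $w_k>0$ and $z(\lambda)_k$ is not blank, then $\phi_k=f_k(z(\lambda)_k)$. On a blank issue, voter $j$ can choose a position whose loss is at most the $j$th entry of $\phi_k$. Thus all $t$ voters accept $z(\lambda)$.

For a general array, take generic arrays converging to it, and pass to a subsequence on which the list is constant. For any attack, one member of this list is accepted by all $t$ voters along a further subsequence. Acceptance is a closed condition, so it holds in the limit. ∎

**Theorem 3.** Let $|X_k|\le q$ for all $k$, with $q\ge2$, and let $p\ge1$. For every integer $t\ge1$, every electorate has an $\varepsilon$-secure slate of size
$$\exp\big(O(t\log(\ell q/\varepsilon)+(\ell/t)\log q)\big).$$
In particular, for binary platforms and fixed $\varepsilon$, size $\exp(O(\sqrt{\ell\log\ell}))$ suffices.

*Proof.* Sample $t$ voters independently and uniformly. Then choose uniformly among the at most $(\ell q^3)^t$ completions of the members of their list. Let $\nu$ be the law of the resulting platform, and set
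$$\beta=\tfrac12(q+1)^{-\ell/t},\qquad\gamma=\tfrac12\,\varepsilon^t\beta\,(\ell q^3)^{-t}.$$
Encode a platform by the indicator vectors of its positions. Each set $H_{w,y,v}=\{c:d_w(c,v)\le d_w(y,v)\}$ is then cut out by a halfspace in $\mathbb R^{\ell q}$. By the $\varepsilon$-net theorem, some slate of the stated size meets every such set of $\nu$-probability at least $\gamma$.

Suppose an attack captures a set $A$ of at least $\varepsilon n$ voters against this slate. With probability at least $\varepsilon^t$, all sampled voters lie in $A$. Condition on this event. We use the Occam's razor argument of Blumer et al. (1987). Call a partial platform *poor* if at most a $\beta$ fraction of $A$ accepts it. The probability that the whole sample accepts some poor partial platform is at most $(q+1)^\ell\beta^t\le1/2$.

By Lemma 4, the list therefore contains a member that is not poor, with conditional probability at least $1/2$. It follows that the average of $\nu(H_{w,y,v})$ over $v\in A$ is at least $\gamma$. The slate then meets $H_{w,y,v}$ for some $v\in A$, a contradiction.

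For the last claim, take $q=2$ and $t=\lceil\sqrt{\ell/\log\ell}\rceil$. ∎

Since the losses were arbitrary, Theorem 3 also holds when each voter has her own known issue weights and the attacker multiplies them by common factors.

### 5.2 REAL-VALUED PLATFORMS

**Theorem 4.** Let $X=\mathbb R^\ell$ and fix $p\ge1$. Every electorate has an $\varepsilon$-secure slate of size $\exp(O(\sqrt\ell\log(\ell/\varepsilon)))$.

*Proof.* Apply Lemma 2 with $M=\lceil p4^p\ell^2\rceil$. Theorem 3 with $t=\lceil\sqrt\ell\rceil$ gives an $\varepsilon'$-secure slate $\mathcal C_1$ for the platform space $Q$. Our slate consists of $\mathcal C_0$ and all grid points that differ from a member of $\mathcal C_1$ in at most one coordinate. It has the stated size.

Suppose an attack $(w,y)$ captures at least $\varepsilon n$ voters, and rescale it as in Lemma 2. Clip $y$ to the box of that lemma and round the result to $y'\in Q$. For every $v\in A'$,
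$$\|v-y'\|_p^p\le\|v-y\|_p^p+\ell p2^{p-1}/M.$$
The security of $\mathcal C_1$ gives $v\in A'$ and $c\in\mathcal C_1$ with $\|v-c\|_p\le\|v-y'\|_p$. In a coordinate $k$ maximizing $|c_k-v_k|$, replace $c_k$ by the grid value nearest $v_k$. Since $\|v-y\|_p^p>2^{-p}$, the resulting slate member $c'$ satisfies
$$\|v-c'\|_p^p\le\Big(1-\frac1\ell\Big)\|v-c\|_p^p+\frac1M\le\|v-y\|_p^p-\frac{2^{-p}}\ell+\frac{\ell p2^p}M\le\|v-y\|_p^p.$$
This contradicts the capture of $v$. ∎

The exponent in Theorem 1(a) tends to $1/2$ as $p$ grows. No smaller exponent can therefore replace $1/2$ in Theorem 4 for all $p$.

## 6 CONCLUSION

We studied how large a ballot must be to limit a challenger who also controls issue significance. A constant number of candidates no longer suffices, but a number subexponential in the number of issues always does. Up to logarithmic factors in the exponent, the worst case is $\exp(\ell^{1/3})$ for free Euclidean platforms and $\exp(\ell^{1/2})$ for binary platforms with real-valued voters.

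We have not determined the exponent for free platforms with $p\ne2$, or for fully binary elections, where it lies between $1/4$ and $1/2$. It is also open whether a constant-size slate suffices when each weight can change only by a constant factor.
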